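\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hy}{\hat{y}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Noisy non-adaptive group testing: Basis Pursuit and column matching miss the Shannon bound on every design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact recovery of $d=\lceil n^\theta\rceil$ defective items among $n$, $0<\theta<1$, from non-adaptive group tests whose outcomes are flipped independently with probability $q\in(0,1/2)$. For small $\theta$ the Shannon bound $T_0\sim d\log(n/d)/(1-H(q))$ on the number of tests is known to be attainable in polynomial time. We prove that the two standard decoders modelled on compressive sensing cannot attain it with any test matrix. With at most $(1+c)T_0$ tests, where $c=c(q,\theta)>0$, the error probability stays bounded away from zero for the linear programming (LP) relaxation with any penalties and item costs, and for noisy column matching with any item thresholds. Success here means that the optimum itself is the defective set, with no rounding or post-processing. The result extends to a class of convex per-test losses that includes the squared and logistic losses. For the LP with equal penalties on the two kinds of violated test, we show that the least number of tests over all designs grows like $(1-2q)^{-3}$, whereas column matching needs only $(1-2q)^{-2}$. Finally, we find the exact threshold of the noisy LP on the Bernoulli and near-constant column weight designs.
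\end{abstract}

\section{Introduction}

In {\it group testing}~\cite{Dorfman} a few defective items are to be found by testing pools, and each test reports whether its pool contains a defective. Chan, Che, Jaggi and Saligrama~\cite{CCJS} asked how close simple decoders come to the information-theoretic limit when the reports are noisy and the constants are counted. They took Basis Pursuit and Matching Pursuit from compressive sensing as their models. Their column matching rule NCOMP came within an explicit constant factor of the Shannon bound. Their noisy analogue of Basis Pursuit did not, and it was soon replaced by linear programs~\cite{MM,CJSA}.

For sparse enough problems the Shannon bound has since been attained in polynomial time, by a spatially coupled matrix and a multi-stage decoder built for it~\cite{SPEX}. This leaves a question about the original decoders. Is their constant-factor loss caused by random pooling, so that a better matrix would remove it, or by the decoders themselves? We show that the decoders are responsible.

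Our setting has four features.
\begin{itemize}
\item {\it Arbitrary non-adaptive designs:} The main lower bounds assume nothing about the matrix. It may be irregular, spatially coupled or algebraic.
\item {\it Noisy tests:} Each outcome is flipped independently with a fixed probability $q\in(0,1/2)$. We make no claim about $q=0$.
\item {\it Convex decoders:} The decoder minimizes a convex regularizer plus a convex loss for each test. The loss depends on the outcome of the test and on the sum of the variables in its pool, in the same way for all tests. The regularizer may depend on the matrix, but not on the outcomes.
\item {\it Exact recovery with small error:} The defective set is uniformly random, and the decoder succeeds if the indicator vector of that set is the unique minimizer.
\end{itemize}

Our main result, Theorem~\ref{thm:main}, is that for $d=\lceil n^\theta\rceil$ no design and no tuning brings the LP or NCOMP to the Shannon bound. Theorem~\ref{thm:fixed} gives such a gap for fixed nonlinear losses of at most exponential growth and an arbitrary convex regularizer. Theorem~\ref{thm:cubic} shows that for the LP with fixed penalties the gap is unbounded as $q\to1/2$. Theorem~\ref{thm:sharp} gives the exact threshold of the LP on the two usual random designs, and shows that Theorem~\ref{thm:cubic} has the right order.

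The main proof plays two facts against each other. A design that operates at the Shannon bound is fragile: once a small fraction of the outcomes is erased, very different defective sets explain the rest equally well. A convex program is stable: changing a small fraction of the outcomes changes its optimality conditions only slightly. If the losses are curved, these facts conflict directly. If they are nearly linear, we also use the safety margin that is needed to get all $n^\theta$ defectives right. The gaps in Theorems~\ref{thm:main} and~\ref{thm:fixed} are not explicit, and like Fano's inequality these theorems only bound the error probability away from zero.

Section~\ref{sec:background} sets up the model and the decoders, and Section~\ref{sec:results} states the results. Section~\ref{sec:lower} proves the lower bounds for arbitrary designs. Section~\ref{sec:upper} analyzes the LP on random designs.

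\subsection{Prior Work}

The monograph~\cite{AJS} surveys the field. Scarlett and Cevher~\cite{SC16} showed that the Shannon bound is achievable for small $\theta$. Chen and Scarlett~\cite{ChenScarlett} found the exact information-theoretic thresholds of the Bernoulli design and of the near-constant column weight design of~\cite{JAS}. Coja-Oghlan et al.~\cite{SPEX} attained the latter threshold in polynomial time, and it equals the Shannon bound when $\theta$ is below a constant depending on $q$. Explicit bounds for NCOMP, separate decoding and noisy versions of the DD algorithm on random designs are given in~\cite{CCJS,SC18,SJ,GJLR}.

LP decoders for noisy tests were proposed by Malioutov and Malyutov~\cite{MM} and by Chan, Jaggi, Saligrama and Agnihotri~\cite{CJSA}, who studied order-optimal guarantees. They compare well with other decoders in experiments~\cite{SC18}. Without noise, Aldridge~\cite{Aldridge} showed that the LP succeeds whenever DD does. We know of no earlier sharp threshold for the noisy LP, and no earlier bound separating it from the Shannon bound for all designs.

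Limits of convex relaxations are known in neighbouring problems, among them regression with Gaussian matrices~\cite{CM} and LP decoding of several families of parity-check codes~\cite{VK,BGU,GL}. We borrow two ideas from coding theory. One is that a code near capacity provides almost no extrinsic information just beyond its threshold~\cite{SV,AKtB,PSS}; Lemma~\ref{lem:fragile} is a version of this. The other is the use of a dual witness to certify LP decoding~\cite{FMSSW}.

\section{Background}
\label{sec:background}

\subsection{Model and Notation}

The defective set $\cD$ is uniform over the $d$-subsets of $\{1,\dots,n\}$, and $x$ is its indicator vector. The design is a $T\times n$ binary matrix $M$. Test $t$ contains $N_t=(Mx)_t$ defectives, and its noiseless result is $y_t=\ind[N_t\ge1]$. The observed outcome $\hy_t$ equals $y_t$ flipped with probability $q$, independently over $t$. We write $\eps=1-2q$ and $(z)_+=\max\{z,0\}$. Entropies and $\log$ are binary, and the divergence $D(\cdot\|\cdot)$ is in nats. The Shannon bound is
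\[
T_0=\frac{\log\binom nd}{1-H(q)} .
\]
By Fano's inequality, vanishing error probability requires $T\ge(1-o(1))T_0$~\cite{CCJS}. Lower bounds that hold for every fixed $M$ also hold for random designs, by conditioning.

For fixed $M$ the variable $N_t$ is hypergeometric. With $\nu_t=\E N_t$, we use the standard bounds~\cite{Hoeffding}
\begin{equation}
\label{eq:hyper}
1-\nu_t\le\Prob(N_t=0)\le e^{-\nu_t},\qquad \E s^{N_t}\le e^{(s-1)\nu_t}\ \ (s\ge1),\qquad \operatorname{Var}N_t\le\nu_t\le d .
\end{equation}
If $d\to\infty$ and $n/d\to\infty$, the total variation distance between $N_t$ and a Poisson variable of mean $\nu_t$ tends to zero, uniformly over bounded $\nu_t$.

\subsection{Algorithms}

A {\it convex decoder} minimizes
\begin{equation}
\label{eq:F}
F(v)=r(v)+\sum_{t=1}^T\ell_{\hy_t}\big((Mv)_t\big)
\end{equation}
over $v\in\mathbb{R}^n$. The {\it losses} $\ell_0,\ell_1:\mathbb{R}\to\mathbb{R}$ are convex. The {\it regularizer} $r:\mathbb{R}^n\to(-\infty,\infty]$ is a proper convex function that does not depend on $\hy$. The decoder is in error unless $x$ is the unique minimizer.

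Call a pair of convex functions $\varphi_0,\varphi_1:\mathbb{R}\to\mathbb{R}$ {\it admissible} if they are not both affine on $[0,\infty)$ and there is a $K\ge1$ such that
\begin{itemize}
\item their subgradients at each integer $k\ge0$ are at most $K^{k+1}$ in absolute value, and
\item they are differentiable at each integer $k>K$.
\end{itemize}
The {\it standard decoder} with parameters $a,b\ge0$ and item costs $\lambda\in\mathbb{R}^n$ minimizes
\begin{equation}
\label{eq:standard}
\sum_j\lambda_jv_j+a\sum_{t:\hy_t=0}(Mv)_t+b\sum_t\varphi_{\hy_t}\big((Mv)_t\big)
\quad\text{over}\quad \Big\{v\in[0,1]^n:\ \sum_jv_j=d\Big\}.
\end{equation}
This is (\ref{eq:F}) with $\ell_0(z)=az+b\varphi_0(z)$ and $\ell_1(z)=b\varphi_1(z)$. Dropping constraints cannot turn an error into a success, so lower bounds for (\ref{eq:standard}) also apply to decoders that do not use $d$.

\smallskip
\noindent{\bf Basis Pursuit (the LP):} Take $\varphi_0=0$, $\varphi_1(z)=(1-z)_+$ and $b=1$, so that
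\begin{equation}
\label{eq:hinge}
\ell_0(z)=az,\qquad \ell_1(z)=(1-z)_+ .
\end{equation}
The parameter $a$ is the price of violating a negative test relative to a positive one. The program of~\cite{MM}, with its slack variables eliminated, has $a=1$ and equal item costs.

\smallskip
\noindent{\bf Column matching (NCOMP):} This rule declares item $j$ defective if it lies in at most $\kappa_j$ negative tests; in~\cite{CCJS}, $\kappa_j$ is proportional to the column weight. It is the minimizer over $[0,1]^n$ for $a=1$, $b=0$ and $\lambda_j=-\lfloor\kappa_j\rfloor-1/2$.

\smallskip
\noindent{\bf Other losses:} The squared loss $\varphi_y(z)=(z-y)^2$ and the logistic loss are admissible.

\smallskip
\noindent{\bf Random designs:} Fix $\nu,\beta>0$, and let $T=\lceil\beta d\ln n\rceil$ and $\Delta=\lceil\nu T/d\rceil$. Each item independently draws tests uniformly with replacement and joins the tests it draws. In the {\it near-constant column weight design} it makes $\Delta$ draws. In the {\it Bernoulli design} it makes a Poisson number of draws with mean $\Delta$, so the entries of $M$ are i.i.d.\ with density $1-e^{-\Delta/T}\sim\nu/d$.

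\section{Main Results}
\label{sec:results}

\subsection{Lower Bounds}

The first theorem is uniform over the design and all tuning parameters. With the pair $\varphi_0=0$, $\varphi_1=(1-z)_+$ it covers the LP and NCOMP at once.

\begin{theorem}
\label{thm:main}
Fix $q\in(0,1/2)$, $\theta\in(0,1)$ and an admissible pair $\varphi_0,\varphi_1$. There is a $c>0$ such that the following holds for all large $n$, with $d=\lceil n^\theta\rceil$. For every matrix $M$ with $T\le(1+c)T_0$ rows, all $a,b\ge0$ and all $\lambda\in\mathbb{R}^n$, the standard decoder has error probability at least $c$.
\end{theorem}

For small $\theta$, Theorem~\ref{thm:main} and~\cite{SPEX} together separate these decoders from general polynomial-time decoders by a constant factor.

If the losses are fixed, the regularizer can be arbitrary and the gap does not depend on $\theta$. Part (b) shows that, for Lipschitz losses and columns of at most a constant times the usual weight, the failure is not confined to a few coordinates.

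\begin{theorem}
\label{thm:fixed}
Fix $q\in(0,1/2)$ and an admissible pair $\ell_0,\ell_1$. There is a $c>0$ such that whenever $\min\{d,n/d\}\ge1/c$ and $T\le(1+c)T_0$, the following hold for every $M$ and every regularizer $r$.
\begin{itemize}
\item[(a)] The convex decoder has error probability at least $c$.
\item[(b)] Suppose also that the losses are Lipschitz and every column has weight at most $AT/d$, and allow $c$ to depend on the constant $A$. Then any minimizer $v$, chosen as a function of $\hy$, satisfies $\|v-x\|_1\ge cd$ with probability at least $c$. (If there is no minimizer, this counts as failure.)
\end{itemize}
\end{theorem}

For the LP we also have an explicit bound, which is strongest at high noise.

\begin{theorem}
\label{thm:cubic}
Fix $q\in(0,1/2)$ and $a\ge0$, and let $d\to\infty$ and $n/d\to\infty$. If the convex decoder with losses (\ref{eq:hinge}) has vanishing error probability for some sequence of matrices and regularizers, then
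\[
T\ge(1-o(1))\,\frac{q(1-q)}{(1+a)(1-2q)^3}\,d\ln\frac nd .
\]
\end{theorem}

\subsection{Upper Bounds}

On the random designs we analyze the program
\begin{equation}
\label{eq:LP}
\text{minimize}\quad\tau\Delta\sum_jv_j+a\sum_{t:\hy_t=0}(Mv)_t+\sum_{t:\hy_t=1}\big(1-(Mv)_t\big)_+\quad\text{over } v\in[0,1]^n .
\end{equation}
Put
\[
\rho=(1-q)e^{-\nu},\qquad \pi_-=q+\eps e^{-\nu},\qquad \pi_f=qe^{-\nu},\qquad \pi_p=\nu\rho .
\]
For $u\in[0,1]$ let $X_u$ take the values $-a,1,u$ with probabilities $\pi_-,\pi_f,\pi_p$, and the value $0$ otherwise. Let $X_*$ take the values $-a,1$ with probabilities $q,\rho$, and the value $0$ otherwise. Define
\[
\Lambda(X,\sigma)=\sup_{s\ge0}\big[s\sigma-\psi(\E e^{sX})\big],
\]
where $\psi(m)=\ln m$ for the near-constant column weight design and $\psi(m)=m-1$ for the Bernoulli design. Finally, let $u$ be the point of $[0,1]$ nearest to $(\tau+aq)/\rho$, and set
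\[
\Lambda_1=\Lambda(-X_*,-\tau),\qquad \Lambda_2=\Lambda(X_0,\tau),\qquad \Lambda_3=\Lambda(X_u,\tau).
\]

\begin{theorem}
\label{thm:sharp}
Fix $q\in(0,1/2)$, $\theta\in(0,1)$, $\nu,\beta>0$, $a\ge0$ and $\tau\in\mathbb{R}$. Let $d=\lceil n^\theta\rceil$ and, with $1/0=\infty$,
\[
\beta^*=\frac1\nu\max\left\{\frac{\theta}{\Lambda_1},\ \frac1{\Lambda_2},\ \frac{1-\theta}{\Lambda_3}\right\}.
\]
On either random design with $T=\lceil\beta d\ln n\rceil$ tests, the error probability of (\ref{eq:LP}) tends to $0$ if $\beta>\beta^*$ and to $1$ if $\beta<\beta^*$.
\end{theorem}

The three terms correspond to a missed defective, a falsely included item, and a fractional solution spread over many non-defective items. Combining the last two theorems determines the best order over all designs.

\begin{corollary}
\label{cor:order}
Fix $q\in(0,1/2)$, $a\ge0$ and $\theta\in(0,1)$. Let $d=\lceil n^\theta\rceil$ and $\Gamma=\eps^2\min\{1,(1+a)\eps\}$. With the losses (\ref{eq:hinge}), vanishing error probability requires $T\ge d\ln(n/d)/(6\Gamma)$ for large $n$, for every design and regularizer. It is achieved with $T=\lceil120\,d\ln n/\Gamma\rceil$ by (\ref{eq:LP}) on the near-constant column weight design, for suitable $\nu$ and $\tau$.
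\end{corollary}

{\bf Note:} For $a=1$ the best design therefore needs order $(1-2q)^{-3}d\ln n$ tests, with constants depending only on $\theta$. NCOMP needs only order $(1-2q)^{-2}d\ln n$~\cite{CCJS}, and the LP matches this only when $a$ is at least of order $1/(1-2q)$. Also, if $\Lambda_1>0$ then $\tau\le u\rho-aq$, so
\[
\E X_u-\tau\ge(q-a\eps)e^{-\nu}+u\rho(\nu-1).
\]
For $a=1$, the customary density $\nu=1$ and $q\ge1/3$, this gives $\Lambda_3=0$. In that case (\ref{eq:LP}) fails for every fixed $\tau$ and $\beta$.

\section{Proof of lower bounds}
\label{sec:lower}

\subsection{Two Instances That Almost Agree}

Theorems~\ref{thm:main} and~\ref{thm:fixed} are proved by contradiction. In each case a failure of the theorem yields a sequence of problems with
\begin{equation}
\label{eq:standing}
d\to\infty,\qquad n/d\to\infty,\qquad T\le(1+o(1))T_0,\qquad H(x\mid\hy)=o\Big(\log\tbinom nd\Big).
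\end{equation}
We first draw some consequences of (\ref{eq:standing}). Since $T\ge H(\hy)=I(x;\hy)+TH(q)$, we have
\begin{equation}
\label{eq:fullentropy}
T\sim T_0,\qquad H(\hy)=T-o(T).
\end{equation}
Call test $t$ {\it balanced} if $\Prob(N_t=0)\in[1/3,2/3]$, and let $B$ be the set of balanced tests. For any other test $H(\hy_t)$ is bounded away from $1$, so $|B|=T-o(T)$. By (\ref{eq:hyper}), balanced tests have $\nu_t\in[1/3,\ln3]$. Hence for each fixed $k$ there is a constant $p_k>0$ such that $\Prob(N_t=k)\ge p_k$ for all $t\in B$ and all large $n$.

Fix $\delta\in(0,1/2]$ and a set $\mathcal H$ of items, and let $U$ be the restriction of $x$ to $\mathcal H$. Form $J\subseteq B$ by including each balanced test independently with probability $\delta$, independently of $(x,\hy)$. Put
\[
O=\big(J,\ U,\ (\hy_t)_{t\notin J}\big).
\]
Given $O$, let $(x',\hy')$ be an independent sample from the conditional law of $(x,\hy)$. Primes will denote quantities of this second instance. The triple $(x',\hy',J)$ has the same law as $(x,\hy,J)$. Moreover $\hy'_t=\hy_t$ for $t\notin J$, and $x'$ agrees with $x$ on $\mathcal H$.

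For an integer $k\ge1$ and $y\in\{0,1\}$ define
\[
Z_{k,y}=\#\{t\in B\setminus J:\ N_t=k,\ \hy_t=y,\ N'_t=0\}.
\]
The first lemma says that the two instances disagree on many tests.

\begin{lemma}
\label{lem:fragile}
Under (\ref{eq:standing}) there are constants $c_1=c_1(q,k)>0$ and $C_1=C_1(q)$ such that
\[
\E Z_{k,y}\ge c_1T-C_1H(U)/\delta-o(T).
\]
\end{lemma}

\noindent{\bf Proof:} For $t\in B$ let $O_t=(J\setminus\{t\},U,(\hy_s)_{s\notin J\cup\{t\}})$. The event $\{t\in J\}$ is independent of $(x,\hy,O_t)$, and on this event $O$ and $O_t$ determine each other. The chain rule and subadditivity give
\[
H(\hy)=H(\hy\mid J)\le H(U)+(T-\delta|B|)+\delta\sum_{t\in B}H(\hy_t\mid O_t).
\]
By (\ref{eq:fullentropy}),
\begin{equation}
\label{eq:extrinsic}
\sum_{t\in B}\big(1-H(\hy_t\mid O_t)\big)\le\big(H(U)+o(T)\big)/\delta .
\end{equation}

Let $m_t=\Prob(N_t=0\mid O_t)$. The noise in test $t$ is independent of $(x,O_t)$, so $\Prob(\hy_t=0\mid O_t)=q+\eps m_t$. If $m_t<1/4$, this probability is below $1/2-\eps/4$. Put $c_q=1-H(1/2-\eps/4)>0$. Then (\ref{eq:extrinsic}) yields
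\begin{equation}
\label{eq:fewknown}
\sum_{t\in B}\Prob(m_t<1/4)\le\big(H(U)+o(T)\big)/(c_q\delta).
\end{equation}

Passing from $O_t$ to $O$ reveals at most the outcome $\hy_t$, which has likelihood at least $q$ given $N_t=0$. So $\Prob(N_t=0\mid O)\ge qm_t$ by Bayes' rule. The event $E_t=\{t\notin J,N_t=k,\hy_t=y\}$ has probability at least $qp_k/2$. By conditional independence,
\[
\Prob(E_t,\,N'_t=0)=\E\big[\ind_{E_t}\Prob(N_t=0\mid O)\big]\ge\frac q4\Big(\frac{qp_k}2-\Prob(m_t<1/4)\Big).
\]
Summing over $t\in B$ and using (\ref{eq:fewknown}) proves the lemma. \hfill$\Box$

\smallskip
The second lemma expresses the stability of convex programs. Let $F$ and $F'$ be the objective (\ref{eq:F}) for the outcomes $\hy$ and $\hy'$.

\begin{lemma}
\label{lem:stable}
Let $v$ minimize $F$ and $v'$ minimize $F'$, and put $z=Mv$, $z'=Mv'$. There are subgradients $w_t\in\partial\ell_{\hy_t}(z_t)$ and $w'_t\in\partial\ell_{\hy'_t}(z'_t)$ such that
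\[
\sum_{t\notin J}(w_t-w'_t)(z_t-z'_t)\le\sum_{t\in J}|w_t-w'_t|\,|z_t-z'_t| .
\]
Every term on the left is nonnegative.
\end{lemma}

\noindent{\bf Proof:} The losses are finite everywhere, so the sum and chain rules for subdifferentials apply~\cite[Thms.~23.8, 23.9]{Rockafellar}. They give $w,w'$ with $-M^\top w\in\partial r(v)$ and $-M^\top w'\in\partial r(v')$. Monotonicity of $\partial r$ gives $\sum_t(w_t-w'_t)(z_t-z'_t)\le0$. For $t\notin J$ both instances use the same loss, so monotonicity of its subdifferential makes the $t$th term nonnegative. \hfill$\Box$

\smallskip
Suppose the subgradients of the losses at each integer $k\ge0$ are bounded by $K^{k+1}$. If $v=x$ and $v'=x'$, the right side in Lemma~\ref{lem:stable} is at most
\[
R=2K\sum_{t\in J}\big[(2K)^{N_t}+(2K)^{N'_t}\big].
\]
Each of $x$ and $x'$ is independent of $J$, and $J$ contains only balanced tests. So by (\ref{eq:hyper}),
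\begin{equation}
\label{eq:R}
\E R\le C_2\,\delta T,\qquad C_2=C_2(K).
\end{equation}

\subsection{Curved Losses}

\noindent{\bf Proof of Theorem~\ref{thm:fixed}:}

The losses are not both affine on $[0,\infty)$. Hence there are $y\in\{0,1\}$, an integer $k\ge1$, and constants $\kappa>0$ and $\zeta\in(0,1/4]$ with the following property. Every subgradient of $\ell_y$ at a point of $[k-\zeta,\infty)$ exceeds every subgradient at a point of $(-\infty,\zeta]$ by at least $\kappa$. We take $\mathcal H=\emptyset$, so that $H(U)=0$.

(a) If the claim fails for $c=1,1/2,1/3,\dots$, we obtain a sequence with vanishing error probability, and (\ref{eq:standing}) holds by Fano's inequality. Let $\mathcal G$ be the event that both instances are decoded correctly, so $\Prob(\mathcal G)\to1$. On $\mathcal G$, each test counted by $Z_{k,y}$ contributes at least $\kappa$ to the left side in Lemma~\ref{lem:stable}. Thus $\kappa Z_{k,y}\le R$ on $\mathcal G$. Since $Z_{k,y}\le T$, Lemma~\ref{lem:fragile} and (\ref{eq:R}) give
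\[
\kappa c_1T-o(T)\le C_2\,\delta T .
\]
This is false for a small enough constant $\delta$.

(b) If the claim fails, we obtain a sequence in which $\|v-x\|_1\le\eta d$ with probability $1-o(1)$, for some $\eta\to0$. On this event, a weight-$d$ binary vector nearest to $v$ in $\ell_1$ distance is within $2\eta d$ of $x$. Such a Hamming ball contains at most $2^d\sum_{i\le\eta d}\binom ni=2^{o(d\log(n/d))}$ weight-$d$ vectors. So (\ref{eq:standing}) holds by the list form of Fano's inequality.

Let $\mathcal G$ now be the event that both minimizers are this close to the truth. On $\mathcal G$ the column weight bound gives $\|z-N\|_1+\|z'-N'\|_1\le2A\eta T=o(T)$. All but $o(T)$ of the tests counted by $Z_{k,y}$ then have $z_t\ge k-\zeta$ and $z'_t\le\zeta$, and each of these contributes at least $\kappa/2$ to the left side in Lemma~\ref{lem:stable}. If $K$ is also a Lipschitz constant of the losses, the right side is at most $2K\sum_{t\in J}(N_t+N'_t)+o(T)\le R+o(T)$. The contradiction follows as in (a). \hfill$\Box$

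\subsection{Nearly Linear Losses}

\noindent{\bf Proof of Theorem~\ref{thm:main}:}

If the theorem fails, there is a sequence with $n\to\infty$, $T\le(1+o(1))T_0$ and vanishing error probability. Then (\ref{eq:standing}) holds and $T=\Theta(d\ln n)$. The decoder must use the outcomes, so $a+b>0$, and we rescale the objective to make $a+b=1$. The subgradients of $\ell_0,\ell_1$ at each integer $k\ge0$ are then bounded by $K^{k+1}$.

Pass to a subsequence along which $b$ converges. If the limit is positive, the proof of Theorem~\ref{thm:fixed}(a) applies with the constant $\kappa$ of the pair $\varphi_0,\varphi_1$ multiplied by $b$. So assume $b\to0$. Let $L$ be a large constant and set
\[
\delta=L^{-3/4},\qquad \gamma=\Big(\frac{\theta q(1-q)}{32L}\Big)^{1/2}.
\]

{\it Step 1: Revealing the heavy items.} Call an item {\it heavy} if it lies in more than $L\ln n$ balanced tests, and {\it light} otherwise. Let $\mathcal H$ be the set of heavy items. Counting incidences gives
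\[
L\ln n\cdot\E|\cD\cap\mathcal H|\le\sum_{t\in B}\nu_t\le T\ln3 .
\]
The vector $U$ is described by the number of heavy defectives and their indices. Thus, for large $n$,
\[
H(U)\le\log(d+1)+\E|\cD\cap\mathcal H|\log n\le2T/L .
\]
Lemma~\ref{lem:fragile} gives
\begin{equation}
\label{eq:Zlarge}
\E Z_{1,1}\ge\big(c_1-2C_1L^{-1/4}-o(1)\big)T .
\end{equation}

{\it Step 2: Defectives on which the instances disagree have little slack.} Let $\ell_y^-$ denote the left derivative of $\ell_y$. For $j\in\cD$ define the slack
\[
\sigma_j=-\lambda_j-\sum_tM_{tj}\,\ell^-_{\hy_t}(N_t),\qquad\text{and let}\qquad \sigma_*=\min_{j\in\cD}\sigma_j .
\]
Let $\mathcal G$ be the event that both instances are decoded correctly. On $\mathcal G$, the optimality conditions for (\ref{eq:standard}) give subgradients $w_t\in\partial\ell_{\hy_t}(N_t)$ and a multiplier $\mu\in\mathbb{R}$ such that
\[
G_j=\lambda_j+\mu+\sum_tM_{tj}w_t
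\]
is nonpositive on $\cD$ and nonnegative off $\cD$. The same holds in the second instance. These signs, and $\sum_j(x_j-x'_j)=0$, give
\[
\sum_{j\in\cD\setminus\cD'}G_j\ \ge\ \sum_j(G_j-G'_j)(x_j-x'_j)\ =\ \sum_t(w_t-w'_t)(N_t-N'_t)\ \ge\ -R .
\]
The last step holds because the terms with $t\notin J$ are nonnegative.

For $j\in\cD$ we have $-G_j=\sigma_j-\mu-e_j$, where $e_j=\sum_tM_{tj}(w_t-\ell^-_{\hy_t}(N_t))\ge0$. In particular $\mu\le\sigma_*$. The derivative of either loss jumps by at most $2bK^{k+1}$ at an integer $k\le K$, and does not jump at larger integers. Hence
\[
\sum_{j\in\cD}e_j=\sum_tN_t\big(w_t-\ell^-_{\hy_t}(N_t)\big)\le2bK^{K+2}T=o(T).
\]
Therefore, on $\mathcal G$,
\begin{equation}
\label{eq:slack}
\sum_{j\in\cD\setminus\cD'}(\sigma_j-\sigma_*)\le R+o(T).
\end{equation}

{\it Step 3: Nearly all defectives have substantial slack.} For $j\in\cD$, let $P_j$ be the number of balanced tests in which $j$ is the only defective. These sets of tests are disjoint, so $\sum_jP_j\le T$. Let $\alpha=\ell_0^-(1)-\ell_1^-(1)$, which tends to $1$. Let $W$ be the sum of $P_j$ over the light defectives with $\sigma_j-\sigma_*<\alpha\gamma P_j$. We claim that
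\begin{equation}
\label{eq:W}
\E W=o(T).
\end{equation}

Condition on $x$ and on the outcomes of all tests except the balanced ones with $N_t=1$. Then $\sigma_j=s_j-\alpha V_j$, where the $s_j$ are fixed and the $V_j$ are independent $\mathrm{Bin}(P_j,q)$ variables counting negative outcomes.

Let $1\le P\le L\ln n$ and $i=\lceil(q+2\gamma)P\rceil$, so that $i\le P$. We have
\[
P\,D(i/P\,\|\,q)\le\frac{P(2\gamma+1/P)^2}{q(1-q)}\le\frac{8\gamma^2P+2}{q(1-q)}\le\frac\theta4\ln n+\frac2{q(1-q)} .
\]
Combine this with the standard bound $\Prob(\mathrm{Bin}(P,q)=i)\ge e^{-PD(i/P\|q)}/(P+1)$. For large $n$,
\begin{equation}
\label{eq:bintail}
\Prob\big(\mathrm{Bin}(P,q)\ge(q+2\gamma)P\big)\ge n^{-\theta/2}.
\end{equation}

Order the light defectives with $P_j\ge1$ by increasing value of $s_j-\alpha(q+2\gamma)P_j$. The first $h=\lceil d^{3/4}\rceil$ of them contribute at most $hL\ln n=o(T)$ to $W$, and we are done if there are no others. By (\ref{eq:bintail}), with probability at least $1-(1-n^{-\theta/2})^h=1-o(1)$, one of the first $h$, say $j_0$, has $V_{j_0}\ge(q+2\gamma)P_{j_0}$. On that event every $j$ after the first $h$ satisfies
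\[
\sigma_*\le\sigma_{j_0}\le s_j-\alpha(q+2\gamma)P_j,\qquad\text{so}\qquad \sigma_j-\sigma_*\ge\alpha\big((q+2\gamma)P_j-V_j\big).
\]
Such a $j$ contributes to $W$ only if $V_j>(q+\gamma)P_j$. By Hoeffding's inequality the expected total of these contributions is at most $\sum_jP_je^{-2\gamma^2P_j}=O(d)=o(T)$. Since $W\le T$ always, (\ref{eq:W}) follows.

{\it Step 4: The contradiction.} The unique defective in a test counted by $Z_{1,1}$ belongs to $\cD\setminus\cD'$. All members of $\cD\setminus\cD'$ are light, because the instances agree on $\mathcal H$. By (\ref{eq:slack}), on $\mathcal G$,
\[
Z_{1,1}\le\sum_{j\in\cD\setminus\cD'}P_j\le W+\frac{R+o(T)}{\alpha\gamma}.
\]
Take expectations, use (\ref{eq:R}), (\ref{eq:Zlarge}), (\ref{eq:W}) and $\Prob(\mathcal G)\to1$, and let $n\to\infty$. This gives
\[
c_1-2C_1L^{-1/4}\le\frac{C_2\delta}\gamma=C_2\Big(\frac{32}{\theta q(1-q)}\Big)^{1/2}L^{-1/4}.
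\]
The constants $c_1,C_1,C_2$ do not depend on $L$, so this is false for large $L$. \hfill$\Box$

\subsection{The LP at High Noise}

\noindent{\bf Proof of Theorem~\ref{thm:cubic}:}

Here we let $(x,\hy)$ and $(x',\hy')$ be fully independent instances. Let $\chi_t$ indicate that one of $N_t,N'_t$ is zero and the other is at least two. Checking cases in (\ref{eq:hinge}) gives
\[
2\ell_y\Big(\frac{N_t+N'_t}2\Big)=\ell_y(N_t)+\ell_y(N'_t)-y\chi_t .
\]
Put $g(k)=\ell_0(k)-\ell_1(k)=ak-\ind[k=0]$ and $\bar v=(x+x')/2$. If both instances are decoded correctly, then $F(x)\le F(\bar v)$ and $F'(x')\le F'(\bar v)$. Adding these inequalities and using $2r(\bar v)\le r(x)+r(x')$ gives
\[
Q:=\sum_t\Big[(\hy_t-\hy'_t)\big(g(N_t)-g(N'_t)\big)-(\hy_t+\hy'_t)\chi_t\Big]\ge0 .
\]

Next we show that $\E Q^2=O(T^2)$. Averaging over the noise,
\begin{equation}
\label{eq:Qmean}
\E[Q\mid x,x']=\sum_t\Big[\eps(1+aN_t)\ind[N_t\ge1,N'_t=0]+\eps(1+aN'_t)\ind[N'_t\ge1,N_t=0]-\chi_t\Big].
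\end{equation}
Each summand has bounded second moment, because $\Prob(N'_t=0)\,\E N_t^2\le e^{-\nu_t}(\nu_t+\nu_t^2)\le1$. The expected conditional variance of $Q$ is $O(\sum_t(1+\operatorname{Var}N_t))=O(dT)$. This is $O(T^2)$, since $T\ge(1-o(1))T_0$ and $T_0\ge d$ for large $n$.

As $Q\ge0$ with probability $1-o(1)$, the Cauchy--Schwarz inequality now gives $\E Q\ge-o(T)$. Write $m_t=\Prob(N_t=0)$ and $h_t=\nu_te^{-\nu_t}$. By (\ref{eq:Qmean}) and (\ref{eq:hyper}),
\[
\sum_tm_t\Prob(N_t\ge2)\le\eps\sum_tm_t(1-m_t+a\nu_t)+o(T)\le(1+a)\eps\sum_th_t+o(T).
\]
We have $m_t\Prob(N_t\ge2)\ge h_t^2/2-o(1)$ uniformly in $t$. For bounded $\nu_t$ this is the Poisson approximation, and for large $\nu_t$ the number $h_t$ is small. So the average $\bar h$ of the $h_t$ satisfies $\bar h^2/2\le(1+a)\eps\bar h+o(1)$, and hence
\[
\bar h\le2(1+a)\eps+o(1).
\]

Finally, the binary entropy function in nats has second derivative at least $-1/(q(1-q))$ on $[q,1-q]$. In nats, therefore,
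\[
I(x;\hy)\le\sum_tI(y_t;\hy_t)\le\sum_t\frac{\eps^2m_t(1-m_t)}{2q(1-q)}\le\frac{\eps^2\bar h\,T}{2q(1-q)}\le\Big(\frac{(1+a)\eps^3}{q(1-q)}+o(1)\Big)T .
\]
Fano's inequality gives $I(x;\hy)\ge(1-o(1))d\ln(n/d)$, and the theorem follows. \hfill$\Box$

\section{Proofs of upper bounds}
\label{sec:upper}

This section proves both halves of Theorem~\ref{thm:sharp}, and then the corollary. We write ``w.h.p.'' for ``with probability $1-o(1)$'', and note that $\Delta\sim\beta\nu\ln n$ and $d\Delta\sim\nu T$.

\subsection{Dual Witnesses and Typical Designs}

A test is {\it negative} if $\hy_t=0$. A test with $\hy_t=1$ is {\it false} if $N_t=0$, {\it private} if $N_t=1$, and {\it shared} if $N_t\ge2$. Call $\omega\in\mathbb{R}^T$ a {\it valid weighting} if it equals $-a$ on negative tests, $1$ on false tests and $0$ on shared tests, and lies in $[0,1]$ on private tests. The {\it score} of item $j$ is $S_j(\omega)=\sum_tM_{tj}\omega_t$. Let $\omega^{(s)}$ be the valid weighting equal to $s$ on every private test.

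\begin{lemma}
\label{lem:witness}
If some valid weighting has $S_j>\tau\Delta$ on $\cD$ and $S_j<\tau\Delta$ off $\cD$, then $x$ is the unique minimizer of (\ref{eq:LP}). If $x$ is a minimizer, then some valid weighting satisfies these inequalities weakly.
\end{lemma}

\noindent{\bf Proof:} The valid weightings are exactly the vectors with $-\omega_t\in\partial\ell_{\hy_t}(N_t)$ for all $t$. So the subgradients of the objective at $x$ are the vectors $(\tau\Delta-S_j(\omega))_j$. The claims are the optimality conditions at a vertex of the cube. \hfill$\Box$

\smallskip
By symmetry we fix $\cD$. Let $\mathcal F$ consist of the defective columns and the noise bits. It determines the type of each test, and the non-defective columns are independent of it. We use three standard facts.

{\it (F1)} There are constants $C$ and $r_0$ such that w.h.p.\ every column has at most $C\ln n$ draws, at most $r_0$ repeated draws, and at most $r_0$ draws in the tests of any one other column. To see this, choose $C$ so that more than $C\ln n$ draws have probability at most $n^{-2}$. Given that bound, $r_0$ coincidences for a given column or pair of columns have probability at most $(C^2\ln^2n/T)^{r_0}$, which is below $n^{-3}$ for large $r_0$. In particular, a score differs by $O(1)$ from the corresponding sum over draws, which we call the {\it draw score}.

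{\it (F2)} W.h.p.\ the fractions of negative, false and private tests are $\pi_-$, $\pi_f$ and $\pi_p$ up to $o(1)$, and the sum of $N_t$ over negative tests is $(q+o(1))d\Delta$. Also, if a given set of $o(d)$ defectives is ignored, then w.h.p.\ a fraction $q+o(1)$ of the tests have their noise bit set, and a fraction $\rho+o(1)$ have it unset and contain no other defective. The means come from the Poisson limit of $N_t$. For the Bernoulli design, concentration follows from independence of the tests. For the other design it follows from the Efron--Stein inequality applied to the $d\Delta$ draws, together with independence of the noise bits.

{\it (F3)} Suppose the draws of a column contribute i.i.d.\ values from a fixed finite set, with law tending to that of $X$, and let $\Sigma$ be their sum. For each fixed $s\ge0$, Chernoff's bound gives
\[
\Prob(\Sigma\ge\sigma\Delta)\le\exp\big(-\Delta[s\sigma-\psi(\E e^{sX})-o(1)]\big).
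\]
Conversely, let $\sigma<\max X$ and $\eta>0$. By Cram\'er's theorem~\cite{DZ} and continuity of $\Lambda(X,\cdot)$ below $\max X$, there is a $c>0$ such that, for large $n$,
\[
\Prob\big(\Sigma>(\sigma+c)\Delta\big)\ge\exp\big(-\Delta[\Lambda(X,\sigma)+\eta]\big).
\]

\subsection{The Threshold}

\noindent{\bf Proof of Theorem~\ref{thm:sharp}, $\beta>\beta^*$:}

Since $\Lambda_1>0$, we have $\tau<\rho-aq$, so $u<1$ and $u\rho-aq\ge\tau$. Choose $u'\in(u,1]$ close to $u$, and then $c>0$ small, so that $u'\rho-aq>\tau+2c$ and
\begin{equation}
\label{eq:choices}
\beta\nu\Lambda(-X_*,-\tau-c)>\theta,\qquad \beta\nu\Lambda(X_0,\tau-c)>1,\qquad \beta\nu\Lambda(X_{u'},\tau-c)>1-\theta .
\end{equation}
This is possible because $\Lambda$ is a supremum of continuous functions of these parameters. We build a witness in three steps.

{\it Step 1: The extreme scores.} Fix a defective $i$, and condition on the noise bits and the other defective columns. Under $\omega^{(1)}$ its draws contribute i.i.d.\ values whose law is determined by the conditioning. By (F2), and because one column affects only $O(\ln n)$ tests, w.h.p.\ this law is within $o(1)$ of that of $X_*$ for all $i$ at once. Then (F3), (\ref{eq:choices}) and a union bound give, w.h.p.,
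\begin{equation}
\label{eq:maxscore}
S_i(\omega^{(1)})\ge(\tau+c)\Delta-O(1)\qquad\text{for all } i\in\cD .
\end{equation}
Conditioning on $\mathcal F$ instead, we get in the same way, w.h.p.,
\begin{equation}
\label{eq:minscore}
S_j(\omega^{(0)})\le(\tau-c)\Delta+O(1)\qquad\text{for all } j\notin\cD .
\end{equation}

{\it Step 2: A first weighting.} Call a defective {\it weak} if its score under $\omega^{(u')}$ is below $(\tau+c)\Delta$. Each draw of a defective contributes $u'\rho-aq+o(1)>\tau+2c$ on average, so a given defective is weak with probability $o(1)$. Hence w.h.p.\ the weak defectives own only $o(T)$ private tests.

Let $\omega$ equal $1$ on those tests and $u'$ on all other private tests. By (\ref{eq:maxscore}), every defective has score at least $(\tau+c)\Delta-O(1)$ under $\omega$. The weighting $\omega$ is determined by $\mathcal F$, and its empirical law tends to that of $X_{u'}$.

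{\it Step 3: Repair.} Call a non-defective item {\it bad} if its draw score $\Sigma_j$ under $\omega$ is at least $(\tau-c)\Delta$. Lower to $0$ the weight of every private test that contains a bad item. Bad items now have score below $\tau\Delta$ by (\ref{eq:minscore}). So do the other non-defective items, whose scores have not increased. It remains to show that each defective loses only $O(1)$.

Condition on a typical $\mathcal F$. Let $A_i$ be the set of private tests of a defective $i$, so $|A_i|\le C\ln n$. Let $V$ be the number of draws of a non-defective item $j$ that fall in $A_i$. For $s\ge0$ put $m=T^{-1}\sum_te^{s\omega_t}$, so $m\ge e^{-sa}$. Singling out one draw gives, in both designs,
\[
\E\big[Ve^{s\Sigma_j}\big]\le\frac{\Delta|A_i|e^{s(1+a)}}T\,e^{\Delta\psi(m)} .
\]
By the last inequality in (\ref{eq:choices}), there are constants $s\ge0$ and $\eta>0$ such that
\[
\Prob(j\text{ is bad and meets }A_i)\le e^{-s(\tau-c)\Delta}\,\E\big[Ve^{s\Sigma_j}\big]\le O\Big(\frac{\ln^2n}T\Big)\,n^{-(1-\theta)-2\eta}\le n^{-1-\eta}.
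\]
These events are independent over $j$. So at least $r_1$ bad items meet $A_i$ with probability at most $n^{-\eta r_1}$. Take a constant $r_1>2/\eta$ and a union bound over $i$. W.h.p.\ every $A_i$ meets fewer than $r_1$ bad items, and by (F1) loses at most $r_0r_1$ tests. Every defective keeps a score above $\tau\Delta$, and Lemma~\ref{lem:witness} applies. \hfill$\Box$

\smallskip
\noindent{\bf Proof of Theorem~\ref{thm:sharp}, $\beta<\beta^*$:}

We show that w.h.p.\ no valid weighting satisfies the weak inequalities of Lemma~\ref{lem:witness}. If $\tau\ge\rho-aq$, then $\Lambda_1=0$ and Case 1 below applies. If $\tau\le-a$, then $\Lambda_2=0$ and Case 2 applies. For the remaining $\tau$ at least one of the three cases applies. In each instance the level is below the maximum of the relevant variable, as (F3) requires.

{\it Case 1: $\beta\nu\Lambda_1<\theta$.} Fix a set $\cD_0$ of $\lfloor d/\ln n\rfloor$ defectives, and condition on the noise bits and the other defective columns. For $i\in\cD_0$, let a draw contribute $-a$ if the noise bit of its test is set, $1$ if the bit is unset and the test contains no defective outside $\cD_0$, and $0$ otherwise.

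The resulting sums are independent over $i\in\cD_0$. Up to $O(1)$, they bound $S_i(\omega)$ from above for every valid $\omega$. By (F2) and (F3) there are $c,\eta>0$ such that each sum is below $(\tau-c)\Delta$ with probability at least $n^{-\theta+\eta}$. So w.h.p.\ some defective has score below $\tau\Delta$ under every valid weighting.

{\it Case 2: $\beta\nu\Lambda_2<1$.} Condition on a typical $\mathcal F$. By (F3) there are $c,\eta>0$ such that each non-defective item independently has draw score above $(\tau+c)\Delta$ under $\omega^{(0)}$ with probability at least $n^{-1+\eta}$. W.h.p.\ some item does, and its score exceeds $\tau\Delta$ under every valid weighting.

{\it Case 3: $\beta\nu\Lambda_3<1-\theta$.} If $u=0$, then $\Lambda_3=\Lambda_2$ and Case 2 applies. So assume $u=(\tau+aq)/\rho>0$. Suppose a valid $\omega$ has $S_i(\omega)\ge\tau\Delta$ for all $i\in\cD$. Summing over $i$ and using (F2) gives
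\[
\sum_{t\text{ private}}\omega_t\ge(\tau+aq-o(1))\,d\Delta .
\]
There are $\rho d\Delta+o(T)$ private tests, so
\begin{equation}
\label{eq:avgweight}
\sum_{t\text{ private}}(\omega_t-u)\ge-o(T).
\end{equation}

Condition on a typical $\mathcal F$. Let $\mathcal A$ be the set of non-defective items that have at most $C\ln n$ draws and whose draw score under $\omega^{(u)}$ exceeds $(\tau+c)\Delta$. By (F3) there are $c,\eta>0$ such that $\mu:=\E|\mathcal A|\ge dn^\eta$. W.h.p.\ $|\mathcal A|\sim\mu$.

Let $Y_t$ count the draws of members of $\mathcal A$ that fall in test $t$. By symmetry, $\E Y_t$ takes the same value $\bar Y=O(\mu\Delta/T)$ for all private $t$. Each $Y_t$ is a sum of independent terms in $[0,C\ln n]$, and $\mu\Delta/T=\Omega(n^\eta)$. By Bernstein's inequality, w.h.p.\ $|Y_t-\bar Y|=o(\mu\Delta/T)$ for all private $t$. This event does not involve $\omega$. On it, (F1) and (\ref{eq:avgweight}) give
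\[
\sum_{j\in\mathcal A}S_j(\omega)\ge(\tau+c)\Delta|\mathcal A|+\sum_{t\text{ private}}Y_t(\omega_t-u)-O(\mu)\ge(\tau+c-o(1))\Delta|\mathcal A| .
\]
So some non-defective item has score above $\tau\Delta$ under $\omega$. \hfill$\Box$

\smallskip
\noindent{\bf Proof of Corollary~\ref{cor:order}:}

For the lower bound, first let $(1+a)\eps\ge1/2$. Then $\Gamma\ge\eps^2/2$, and the claim follows from $T\ge(1-o(1))T_0$ and $1-H(q)\le\eps^2$. Otherwise $\Gamma=(1+a)\eps^3$ and $q(1-q)>3/16>1/6$, and the claim follows from Theorem~\ref{thm:cubic}.

For the upper bound take $\nu=\min\{1,(1+a)\eps/2\}$. Then
\[
\E X_*-\E X_1=e^{-\nu}\big[(1+a)\eps-(1-q)\nu\big]\ge\frac{(1+a)\eps}{2e}.
\]
Let $\tau$ be the midpoint of these two means. Both variables lie in an interval of length $1+a$, so Hoeffding's lemma bounds $\Lambda_1$ and $\Lambda(X_1,\tau)$ from below by $\eps^2/(8e^2)$. Also $\Lambda_2\ge\Lambda_3\ge\Lambda(X_1,\tau)$, because $X_u$ increases with $u$. Hence
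\[
\beta^*\le\frac{8e^2}{\nu\eps^2}\le\frac{16e^2}\Gamma<\frac{120}\Gamma ,
\]
and Theorem~\ref{thm:sharp} completes the proof. \hfill$\Box$

\end{document}
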